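\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\huge \bf On the tightness of the cut-set bound for sum-threshold functions in complete graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ nodes joined by a complete graph, each holding a block of measurements from $\{0,\ldots,m\}$. Every node must decide, with zero error, in which instances the sum reaches a threshold $\theta$, which by symmetry we take to be at most $(nm+1)/2$. The cost is the worst-case number of bits per instance on the busiest link. Kowshik and Kumar showed that aggregation along trees is within a factor of two of the cut-set bound. We show that the whole factor can be recovered: if $m\ge2$ and $3\le\theta=o(n)$, the cut-set bound is achievable asymptotically as $n\to\infty$. The scheme balances link loads adaptively and hides equality tests inside a broadcast.

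We also prove that the cut-set bound is not asymptotically achievable when $m=1$ or $\theta=1$, although for $m=1$ the margin we obtain is very small. For fixed $m$ and $\theta$, this decides the asymptotic tightness of the bound in every case except $\theta=2$, $m\ge2$.

When both $m$ and $\theta$ tend to infinity, we determine the optimal rate to first order. Its ratio to the cut-set bound can approach any number between one and two.
\end{abstract}

\section{INTRODUCTION}
A sensor network often has to detect whether the total of its readings has passed an alarm level, and to make the answer known at every node. When the links form a tree, Kowshik and Kumar \cite{KK10} found a zero-error block code for this task which is optimal on every link. When the network has cycles, they proposed sharing time between spanning trees. On the complete graph, the resulting rate is $2(1-1/n)$ times their cut-set lower bound. Their analysis leaves open where the optimal rate lies between these two numbers, and so whether anything is lost by aggregating along trees.

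We study this question in the same model: noiseless links, deterministic interactive strategies, long blocks, and the worst-case load on each link. The starting point is that only a few nodes can contribute much to a sum before it passes a small threshold. Any node may be one of these, so the links of every node must be able to carry a large load. However, the nodes do not all need that capacity on the same input. A strategy can therefore move the work of aggregation away from the nodes which turn out to be busy.

In Section \ref{sec_model}, we make this precise by reducing the problem to one with a single hub, in which a small amount of traffic may be disregarded.

In Section \ref{sec_large}, we combine the reduction with a simple polling scheme. A fooling set gives a matching bound, and we obtain the optimal rate to first order whenever the largest measurement $m$ and the threshold $\theta\le(nm+1)/2$ both grow. For example, if $m=\theta=\lceil n^\beta\rceil$, the cut-set bound is asymptotically tight exactly when $\beta\le2$.

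Bounded alphabets require more care, since every fraction of a bit per node then affects the leading term. In Section \ref{sec_small}, we construct a scheme in which the hub guesses part of each node's data, and checks its guesses while broadcasting the answers for earlier instances. For $\theta=o(n)$ and large $n$, this beats tree aggregation by a constant factor for every alphabet and threshold, including the Boolean OR and AND functions. If also $m\ge2$ and $\theta\ge3$, it meets the cut-set bound asymptotically.

In Section \ref{sec_lower}, we prove a lower bound which, for large $n$, exceeds the cut-set bound by a constant factor if $m=1$ or $\theta=1$. Thus neither case can be added to the preceding result.

\section{RELATED WORK}
The closest work is \cite{KK10} and its journal version \cite{KK12}, which build on the two node result of Ahlswede and Cai for AND \cite{AC}. The factor $2(1-1/n)$ is described there as tight, in the sense that it is the ratio of the two bounds. We know of no later improvement of either bound for complete graphs. Zhou and Sun \cite{ZS} recently met a similar factor of two for finite field sums. Cut-set bounds for computation at a single receiver are studied in \cite{AFKZ}, and are shown to be loose for some functions in collocated networks in \cite{MIG}.

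In communication complexity, lower bounds of the correct order are known for bitwise AND and OR \cite{PVZ} and for set disjointness \cite{BEOPV}, \cite{RU} in message passing models. Those results do not determine the constant factors that concern us. Our Lemma \ref{lem_info} uses the sum of two information terms introduced by Braverman et al.\ \cite{BEOPV}, and adapted to peer-to-peer networks by Ros\'en and Urrutia \cite{RU}. We need it with coefficient one.

Spanning trees are already known to be suboptimal for testing whether long strings are all equal \cite{LV}. Alon, Efremenko and Sudakov \cite{AES}, extending protocols which they credit to Brody and H\aa stad among others, attain the cut-set bound for that problem on Hamiltonian graphs, using Behrend's construction \cite{Beh}. Lemma \ref{lem_test} adapts their test so that it also delivers a message. This matters here because the output is as long as a node's input.

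The remaining tools are classical. Lemma \ref{lem_weights} is an application of Blackwell's approachability argument \cite{Bla}. Skipping instances whose value is already decided is familiar from collocated networks \cite{GK}. Describing a set by a random superset appears in \cite{HW}, and interactive hashing against side information in \cite{Orl}.

\section{The complete graph problem}\label{sec_model}
There are $n\ge3$ nodes, and node $i$ holds a block $x_i\in\{0,\ldots,m\}^B$. We view the input as a matrix with one row for each node and one column for each instance. Every node must learn, for each column, whether its sum is at least $\theta$. Replacing each measurement $x$ by $m-x$ exchanges $\theta$ with $nm-\theta+1$, so throughout we assume
\[
1\le\theta\le(nm+1)/2 .
\]
Logarithms are to base two, $h$ is the binary entropy function, and $z^+=\max\{z,0\}$.

A strategy is deterministic and runs for finitely many slots. In each slot, an edge is idle or carries one bit in one direction. Each endpoint can tell which of these will happen from its \textit{history}, the record of earlier slots on its own edges. A node's transmissions and output are functions of its row and its history. Let $C_e(S,x)$ be the number of bits which a correct strategy $S$ sends over edge $e$ on input $x$. The optimal symmetric rate is
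\[
R^*:=\inf_{B,S}\ \max_{e,x}\ C_e(S,x)/B .
\]
Put $M:=\min\{2\theta+1,\,2m+2\}$. The cut-set bound and the tree aggregation scheme of \cite{KK10}, \cite{KK12} give
\begin{equation}\label{eq_known}
R_{cut}:=\frac{\log M}{n-1}\ \le\ R^*\ \le\ R_{tree}:=\frac{2\log M}{n}.
\end{equation}

A row is \textit{consistent} with a history of node $i$ if, holding that row, the node would send in each slot the bits which the history records. Induction on the slots gives the usual \textit{rectangle property}: replacing a node's row by another row consistent with its history changes no transmission in the network.

A node \textit{announces} a string by sending it to all other nodes. In our schemes, message lengths and decisions that affect the schedule are always announced. With all other parameters fixed, this takes $O(\log B)$ bits as $B\to\infty$. Every node then knows the schedule and can serve as a relay.

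\subsection{Balancing the links}
\begin{lemma}\label{lem_weights}
Suppose that for every nonzero vector $y\ge0$ of edge weights, there is a strategy $S$, of some block length $B$, with
\[
\sum_e y_eC_e(S,x)<RB\sum_e y_e\quad\text{for all }x.
\]
Then $R^*\le R$.
\end{lemma}
\textbf{Proof:} Each strategy satisfies this inequality for an open set of weights. By compactness, finitely many strategies serve all $y$ with $\sum_ey_e=1$. By repetition, give them a common, arbitrarily large block length $B$. Their loads are at most $cB$, where $c\ge R$ does not depend on $B$.

Process $T$ blocks in succession, announcing all edge loads after each block. Let $G_e$ be the sum of $C_e-RB$ over the blocks so far, not counting these announcements. For the next block use a strategy that serves $y=G^+$, or any of the strategies if $G^+=0$. The increment $D$ of $G$ satisfies $\langle G^+,D\rangle\le0$, whatever the input. Hence
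\[
\|(G+D)^+\|^2\le\|G^++D\|^2\le\|G^+\|^2+(ncB)^2 .
\]
At the end, $G_e\le ncB\sqrt T$ for every edge. The rate is at most $R+nc/\sqrt T+O(\log B)/B$. Let $T,B\to\infty$. $\Box$

\subsection{Reduction to a single hub}
In the \textit{hub problem} there are nodes $v_0,\ldots,v_{N-1}$. The hub $v_0$ has measurements in $\{0,\ldots,\theta\}$ and the others have measurements in $\{0,\ldots,m\}$. All must learn which sums reach $\theta$.

\begin{definition}[feasible triples]
Given $n,m,\theta$, a triple $(a,g,\eta)$ of nonnegative numbers is feasible if, for each $2\le N\le n$, the hub problem has strategies of arbitrarily large block length $B$ with the following properties. The schedule is determined by $o(B)$ announced bits. On every input, after discarding at most $\eta nB+o(B)$ \textit{exceptional} bits, the traffic consists of at most $aB$ bits between each $v_i$ and the hub, and at most $gB$ bits between $v_{i-1}$ and $v_i$ for each $i\ge2$.
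\end{definition}
The location of the exceptional bits may depend on the input.

\begin{lemma}\label{lem_hub}
If $(a,g,\eta)$ is feasible and $K\ge3$, then
\[
R^*\le\frac{K}{K-1}\cdot\frac{\max\{\log M,\,2(a+g)\}}{n}+\frac{4K\eta}{n-1}.
\]
\end{lemma}
\textbf{Proof:} Take weights with $\sum_ey_e=\binom n2$, and let $d(i,j)$ be the weight of a lightest path from $i$ to $j$. All messages will be relayed along such paths. Put $\rho_i=\frac1n\sum_jd(i,j)$, so that $\sum_i\rho_i\le n$. Call the set of nodes with $\rho_i\le K$ the \textit{core}. It has $N\ge n(1-1/K)\ge2$ members. Averaging the triangle inequality gives $d(i,j)\le\rho_i+\rho_j\le2K$ within the core. Order the core as $v_0,\ldots,v_{N-1}$.

Each node outside the core uses the two node code of \cite{KK10} with $v_0$. It sends its measurements, truncated at $\theta$, using a codeword of length $\lceil B\log M\rceil-w$, where $w$ is the number of entries below $\theta$. Kraft's inequality holds because
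\[
\sum_{x=0}^{\min(m,\theta)}2^{\mathbf 1[x<\theta]}=M .
\]
The hub adds these values to its own and truncates at $\theta$. The core then solves the hub problem. Finally, the hub sends each outside node the $w$ answers that it lacks. The weighted cost per instance is at most
\begin{multline*}
\log M\sum_{i\notin\text{core}}d(i,v_0)+a\sum_{i\ge1}d(v_i,v_0)\\
+g\sum_{i\ge1}d(v_{i-1},v_i)+2K\eta n+o(1).
\end{multline*}
This bound does not depend on the input.

Let $D_0$ be the sum of $d$ over unordered pairs in the core, and $D_1$ the sum over pairs with exactly one end in the core. For a uniformly random ordering, the first three terms have mean
\[
\big(D_1\log M+2(a+g)D_0\big)/N .
\]
Fix an ordering which does at least as well. Since $D_0+D_1\le\binom n2$, Lemma \ref{lem_weights} applies to every $R$ above the stated bound. $\Box$

\section{Computing sum-threshold functions over large alphabets}\label{sec_large}
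\begin{theorem}\label{thm_large}
For $n\ge3$, $m\ge1$ and $1\le\theta\le(nm+1)/2$, let
\[
\Gamma:=\max\left\{\log M,\ 2\left(1-\tfrac1n\right)\log\left(1+\tfrac\theta n\right)\right\}.
\]
Then
\[
\Gamma-4\le(n-1)R^*\le\Gamma+2\log(\Gamma+2)+24 .
\]
In particular, $(n-1)R^*=(1+o(1))\Gamma$ whenever $M\to\infty$.
\end{theorem}
\textbf{Proof of achievability:} Put $K=\Gamma+2$ and $q=\lceil K(1+\theta/n)\rceil$. The hub keeps a running sum for each instance, and calls the instance \textit{live} while this sum is below $\theta$. It polls the nodes in turn, using $B$ bits to tell each one which instances are live. For each live instance, the node sends its truncated measurement $x$ by a Golomb code: $\lfloor x/q\rfloor$ ones, a zero, and the remainder in $\lceil\log q\rceil$ bits. After the last poll, the hub sends every node the $B$ answers.

The values reported for one instance total less than $2\theta$. Declare the leading ones of the codewords exceptional. Then $(\log q+4,\,0,\,2\theta/(qn))$ is feasible. As $q\le2K(1+\theta/n)$, Lemma \ref{lem_hub} gives
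\[
(n-1)R^*\le\Big(1+\frac1{\Gamma+1}\Big)(\Gamma+2\log K+10)+8 .
\]
Since $\Gamma\ge\log3$, we have $\Gamma+2\log K+10\le6(\Gamma+1)$, and the upper bound follows.

\textbf{Proof of lower bound:} Let $L$ be the number of columns with sum exactly $\theta$. Two distinct matrices $x,x'$ made of such columns have different transcripts. Indeed, $x'_{it}<x_{it}$ for some $i,t$. If the transcripts agreed, replacing row $i$ of $x$ by $x'_i$ would change answer $t$ without changing what any other node sees. The possible sequences of transmitted bits form a prefix-free set, so $\binom n2R^*\ge\log L$.

Let $b=\lfloor\theta/n\rfloor$. We claim that $L\ge(b+1)^{n-1}/n$, which is clear if $b=0$. Otherwise, the vectors in $\{0,\ldots,b\}^n$ have at most $n(b+1)$ different sums, so at least $(b+1)^{n-1}/n$ of them share a sum $s$. By symmetry we may take $s\ge1$. Now
\[
0\le\theta-s\le\theta-1\le nm-\theta\le n(m-b).
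\]
Adding a fixed vector in $\{0,\ldots,m-b\}^n$ of sum $\theta-s$ proves the claim. Since $b+1\ge(1+\theta/n)/2$, we obtain
\[
(n-1)R^*\ge2(1-1/n)\log(1+\theta/n)-4 .
\]
Together with (\ref{eq_known}), this proves the theorem. $\Box$

For $m=\theta=\lceil n^\beta\rceil$ with $\beta>0$ fixed, Theorem \ref{thm_large} gives
\[
\lim_{n\to\infty}R^*/R_{cut}=\max\{1,\ 2-2/\beta\}.
\]
For $m=\theta=2^n$ the limit is two. Hence every ratio permitted by (\ref{eq_known}) occurs in the limit.

\section{Computing sum-threshold functions over arbitrary alphabets}\label{sec_small}
\begin{theorem}\label{thm_small}
Let $n\to\infty$, with $m=m(n)\ge1$ arbitrary and $\theta=\theta(n)=o(n)$. Then
\[
(n-1)R^*\le(1+o(1))\log\max\{M,6\}.
\]
In particular, if also $m\ge2$ and $\theta\ge3$, then $R^*/R_{cut}\to1$ and $R_{tree}/R^*\to2$.
\end{theorem}
For OR and AND, the theorem lowers the leading constant in (\ref{eq_known}) from $\log9$ to $\log6$. For Boolean measurements with $2\le\theta=o(n)$, it lowers it from $\log16$ to $\log6$. We prove it by finding feasible triples with $a+g$ close to $\frac12\log6$ and $\eta$ close to zero.

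\subsection{Testing equality during a broadcast}
Delivering a message of $2\ell$ bits costs $2\ell$ bits per recipient. For nearly the same price, the hub can also check an $\ell$-bit guess about each member of a large group.

\begin{lemma}\label{lem_test}
Fix $k$. Suppose nodes $u_1,\ldots,u_k$ hold $s_1,\ldots,s_k\in\{0,1\}^\ell$, and the hub holds guesses $\hat s_1,\ldots,\hat s_k\in\{0,1\}^\ell$ and a message $Y\in\{0,1\}^{2\ell}$. There is a protocol which sends $\ell$ bits from the hub to each node, and $\ell+O(\sqrt\ell)$ bits on each hop of the cycle $v_0,u_1,\ldots,u_k,v_0$, after which the hub knows whether all its guesses are correct. If they are, every $u_i$ can recover $Y$.
\end{lemma}
\textbf{Proof:} Identify an $\ell$-bit string with an integer vector having $\lceil\sqrt\ell\rceil$ coordinates of $\lceil\sqrt\ell\rceil$ bits each. Split $Y$ into halves $c$ and $d$. The hub sends $d\oplus\hat s_i$ to $u_i$, which forms $d_i=d\oplus\hat s_i\oplus s_i$. Thus $d_i=d$ exactly when $\hat s_i=s_i$.

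The hub starts the pair $(c,0)$ around the cycle, and $u_i$ adds $(d_i,\|d_i\|^2)$ to it over the integers. Each pair fits in $\ell+O(\sqrt\ell)$ bits. From the returning pair, the hub evaluates
\[
\sum_i\|d_i-d\|^2=\sum_i\|d_i\|^2-2\Big\langle\sum_id_i,d\Big\rangle+k\|d\|^2 .
\]
This vanishes exactly when all guesses are correct. In that case $u_i$ knows $d$ and has received $c+(i-1)d$, so it knows $Y$. $\Box$

\subsection{Covering and hashing}
We identify subsets of $[B]=\{1,\ldots,B\}$ with elements of $\{0,1\}^B$.
\begin{lemma}\label{lem_codes}
The following hold for all large $B$.

(a) For each integer $0\le j\le B/3$, there is a family of at most
\[
G_j:=(B+1)^2\binom B{2j}\Big(\frac4{27}\Big)^j
\]
sets of size $3j$, such that each subset of $[B]$ of size at most $2j$ lies in one of them.

(b) Let $0\le\alpha\le B$ be an integer. Given at most $8^B$ subsets of $\{0,1\}^B$, each of size at most $2^\alpha$, there is a map $\{0,1\}^B\to\{0,1\}^\alpha$ which takes no value more than $B$ times on any of them.
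\end{lemma}
\textbf{Proof:} (a) A random $3j$-set contains a given $2j$-set with probability $p=\binom{3j}{j}/\binom B{2j}$. So $\lceil B/p\rceil$ independent choices fail with probability at most $2^Be^{-B}<1$. Now use $\binom{3j}j\ge(27/4)^j/(3j+1)$.

(b) A random map fails with probability at most
\[
8^B\binom{2^\alpha}{B}2^{-\alpha(B-1)}\le16^B/B!<1.\quad\Box
\]

\subsection{The strategy}
Fix $0<\delta<1/2$ and positive integers $k,T$. A block consists of $T$ \textit{frames} of $B$ instances each, where $3$ divides $B$. Put
\[
\ell=\left\lceil\tfrac B2\log\tfrac32\right\rceil .
\]
Apply Lemma \ref{lem_codes}(b) to all subcubes of dimension at most $2\ell$, obtaining $\phi:\{0,1\}^B\to\{0,1\}^{2\ell}$. For any $A\subseteq[B]$, at most $B\,2^{(|A|-2\ell)^+}$ subsets of $A$ share a value of $\phi$.

Divide $v_1,\ldots,v_{N-1}$ into consecutive groups of size $k$, the last possibly smaller. The frames are processed in order. Within a frame, the hub keeps running sums truncated at $\theta$, and performs Steps 1--4 with each group in turn. If a group \textit{fails}, this is announced and the group goes directly to Step 4.

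\textbf{Step 1 (covering).} Let $U$ be the current set of live instances, and $j=\min\{\lceil|U|/2\rceil,B/3\}$. The hub announces $j$, and sends each member the index of a $3j$-set $V\supseteq U$ from Lemma \ref{lem_codes}(a). If $j=B/3$, then $V=[B]$. Since $|U|\ge2j-1$, we have $|V\setminus U|\le j+1$.

\textbf{Step 2 (guessing).} Let $P_i$ be the set of instances in $V$ at which member $i$ has a positive measurement. Call the member \textit{light} if $|P_i\cap U|\le\delta B$. It announces $r=|P_i|$. If $r>j+1+\delta B$, it cannot be light, and the group fails.

Otherwise, let $\Omega$ be the set of $r$-subsets of $V$. For each $U'\subseteq V$ with $|V\setminus U'|\le j+1$, put
\[
F_{U'}=\{P\in\Omega:|P\cap U'|\le\delta B\}.
\]
Define
\[
\alpha=\Big\lceil\log\max\big\{1,\ \max_{U'}|F_{U'}|,\ 2^{-\ell}|\Omega|\big\}\Big\rceil .
\]
Partition $\Omega$ into at most $2^\ell$ parts of size at most $2^\alpha$, and let $s(P)\in\{0,1\}^\ell$ label the part containing $P$. Apply Lemma \ref{lem_codes}(b) to these parts and to all the $F_{U'}$. Append to the hash of $P$ its rank among the sets in its part with the same hash. This gives a label $f(P)$ of $\alpha+\lceil\log B\rceil$ bits, such that $(f,s)$ is injective on $\Omega$. Both maps depend only on $V$ and $r$, which the member knows.

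The member sends $f(P_i)$. The hub lists the at most $B$ sets in $F_U$ with this label, reads them as integers below $2^B$, and sends a prime modulo which they are distinct. The product of their differences has fewer than $B^3$ prime factors, so a prime of $O(\log B)$ bits suffices. The member returns the residue of $P_i$. If no listed set matches, the group fails. Otherwise the matching set is the guess $\hat P_i$.

If the member is light, the guess exists and is correct. Whenever a guess exists, $f(\hat P_i)=f(P_i)$, so it is correct if and only if $s(\hat P_i)=s(P_i)$.

\textbf{Step 3 (testing).} Let $Y=\phi(Z')$, where $Z'$ is the set of instances with answer zero in the \textit{previous} frame. In the first frame, let $Y$ be the zero string. Run Lemma \ref{lem_test} with $s_i=s(P_i)$ and $\hat s_i=s(\hat P_i)$. The group \textit{succeeds} if all guesses are correct, and fails otherwise.

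\textbf{Step 4 (updating).} After a success, the hub tells each member the set $P_i\cap U$, which has size at most $\delta B$ because $P_i=\hat P_i\in F_U$. The member returns its truncated measurements on that set, and both record
\[
A_i=(V\setminus P_i)\cup(P_i\cap U).
\]
After a failure, the hub sends $Y$ directly to each member, the members send all their truncated measurements for the frame, and $A_i=[B]$. In both cases the hub has every truncated measurement of the group on $U$, and updates its sums.

\textbf{End of the frame.} The hub now knows the set $Z$ of instances with answer zero. These were live throughout the frame, so $Z\subseteq A_i$ for every $i$. The hub sends node $i$ the rank of $Z$ among the subsets of $A_i$ with hash $\phi(Z)$. This takes $(|A_i|-2\ell)^++O(\log B)$ bits. The node decodes $Z$ when it receives $\phi(Z)$ during the next frame. After the last frame, the hub sends $\phi(Z)$ directly. The strategy is therefore correct on every input.

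\subsection{Complexity of the strategy}
\textbf{Proof of Theorem \ref{thm_small}:} We first count the exceptional bits. A group of light members succeeds. Hence each failure increases the total of the truncated running sums by more than $\delta B$, and a frame has at most $\theta/\delta$ failures. Declare all traffic of a failed group in that frame exceptional; this is at most $(\log M+6)kB$ bits. Do the same for the two hops of each cycle which touch the hub, and for the hashes sent after the last frame. Since the block length is $TB$, we may take
\begin{equation}\label{eq_eta}
\eta=\frac{(\log M+6)k\theta}{\delta n}+\frac1k+\frac1n+\frac1T .
\end{equation}

Now consider a member of a successful group. Its link to its predecessor carries $\ell+o(B)$ bits in the frame, so we take $g=\frac12\log\frac32$. Its traffic with the hub is at most
\[
\log G_j+\alpha+\ell+(|A_i|-2\ell)^++(h(\delta)+\delta\log M)B+o(B).
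\]
Since $|A_i|\le3j-r+\delta B$, the two amounts together are at most
\[
\log\Phi+(h(\delta)+\delta+\delta\log M)B+o(B),
\]
where
\[
\Phi=G_j\,2^\alpha\max\{2^{3j-r},2^{2\ell}\}.
\]

A $w$-set has at most $\min\{2^w,2^r(3/2)^w\}$ subsets of size at most $r$. Also $[B]$ has at most $2^{h(\delta)B}$ subsets of size at most $\delta B$. Using $r\le j+1+\delta B$, we get
\begin{align*}
|F_{U'}|&\le2^{h(\delta)B+1}\min\{2^r(3/2)^j,\ 2^j\},\\
|\Omega|&\le2^r(27/8)^j\le2^{\delta B+1}(27/4)^j .
\end{align*}
There are four cases, according to the terms which attain the maxima in $\alpha$ and in $\Phi$. The term $1$ in $\alpha$ is covered by the estimates for $|F_{U'}|$. Pair the estimates containing $2^r$ with $2^{3j-r}$, and the others with $2^{2\ell}$. Apart from a factor $2^{(h(\delta)+\delta)B+o(B)}$, uniform in $j$ and $r$, the value of $\Phi$ is at most the largest left side below:
\begin{align*}
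\tbinom B{2j}(16/9)^j&\le(7/3)^B,\\
\tbinom B{2j}(8/27)^j(3/2)^B&\le\big(3/2+\sqrt{2/3}\big)^B,\\
\tbinom B{2j}4^j(2/3)^{B/2}&\le6^{B/2},\\
\tbinom B{2j}(3/2)^{B/2}&\le6^{B/2}.
\end{align*}
Each inequality follows from $\binom B{2j}z^{2j}\le(1+z)^B$. Both $7/3$ and $3/2+\sqrt{2/3}$ are less than $\sqrt6$. We thus have a feasible triple with $\eta$ as in (\ref{eq_eta}) and
\[
a+g=\tfrac12\log6+2h(\delta)+\delta(2+\log M).
\]

It suffices to prove the theorem along subsequences on which $M$ is constant or tends to infinity. In the second case it follows from Theorem \ref{thm_large}. In the first, apply Lemma \ref{lem_hub} and take limits in this order: $n\to\infty$, then $k,T\to\infty$, then $\delta\to0$ and $K\to\infty$. Finally, $m\ge2$ and $\theta\ge3$ imply $M\ge6$, so the last assertion follows from (\ref{eq_known}). $\Box$

\section{A lower bound beyond the cut-set bound}\label{sec_lower}
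For Boolean measurements and $\theta\ge2$, the cut-set bound allows a total of one bit per node per instance. This is just enough to distribute the answers. We show that finding them has a further cost which is linear in $n$.

\begin{theorem}\label{thm_lower}
There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $m\ge1$ and $1\le\theta\le(nm+1)/2$,
\[
(n-1)R^*\ge2+10^{-8}.
\]
In particular, if $m=1$ or $\theta=1$, then $M\le4$ and $R^*/R_{cut}$ is bounded away from one for $n\ge n_0$.
\end{theorem}
We have not tried to optimize the constant. Write $\Pi_i$ for the final history of node $i$, and $\Pi$ for the whole transcript.

\begin{lemma}\label{lem_info}
If the rows $X_1,\ldots,X_n$ are independent given a random variable $W$, then the expected total number of bits is at least
\[
\sum_i\big[I(W;\Pi_i|X_i)+I(X_i;\Pi_i|W)\big].
\]
\end{lemma}
\textbf{Proof:} For each slot and ordered pair $(u,v)$, let $Y$ be the bit sent from $u$ to $v$, or a blank. List these symbols by slot, in a fixed order within each slot. Let $E$ consist of all symbols before $Y$, and let $E_v$ consist of $X_v$ and the earlier symbols sent or received by $v$. Since $E_v$ determines whether $Y$ is blank,
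\begin{align*}
\Pr(Y\text{ is a bit})&\ge H(Y|E_v)\\
&\ge I(Y;W|E_v)+H(Y|W,E,X_v).
\end{align*}
The inputs giving any value of $E$ form a product set, so the rows are independent given $(W,E)$. As $Y$ is a function of $(X_u,E)$, the last term equals $H(Y|W,E)$.

Now sum over all symbols. By the chain rule, the first terms total $\sum_vI(W;\Pi_v|X_v)$, because a node's own transmissions tell it nothing new. The second terms total
\[
H(\Pi|W)=I(X_1,\ldots,X_n;\Pi|W)\ge\sum_iI(X_i;\Pi_i|W),
\]
by conditional independence. $\Box$

\textbf{Proof of Theorem \ref{thm_lower}:} We first restrict the function to an OR of $N\ge n/2$ \textit{active} nodes. If $m=1$, fix $\theta-1$ nodes at the value one, and call the rest active. If $m\ge2$, all nodes are active: choose offsets $b_i\in\{0,\ldots,m-1\}$ with sum $\theta-1$, and restrict node $i$ to $\{b_i,b_i+1\}$. From now on the entries $X_{it}$ are bits, which are zero at inactive nodes, and every node must learn the OR of each column.

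Put $K=2^9$ and $\epsilon=1/(40K^2)$, and let $e_j$ be the column with a single one, at node $j$. Independently for each $t$, draw a label $W_t$ and a column as follows.
\begin{itemize}
\item With probability $1/2$, $W_t=0$ and the column is zero.
\item For each active $j$, with probability $1/(4N)$, $W_t=j$ and the column is $e_j$.
\item With probability $1/4$, $W_t=*$ and the active entries are independent Bernoulli($\epsilon$) bits.
\end{itemize}
All entries are independent given $W=(W_1,\ldots,W_B)$. The OR of column $t$ equals $O_t:=\mathbf 1[W_t\ne0]$, except with probability at most $(1-\epsilon)^N$. Below, $o(1)$ terms tend to zero as $n\to\infty$, uniformly in all other quantities.

\textbf{Reduction to one instance.} Let $V_{it}=(\Pi_i,W_{<t},X_{i,>t})$. The chain rule and the independence of the instances give
\begin{align*}
I(W;\Pi_i|X_i)&=\sum_tI(W_t;\Pi_i,W_{<t},X_{i,\ne t}|X_{it}),\\
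I(X_i;\Pi_i|W)&=\sum_tI(X_{it};\Pi_i,W_{\ne t},X_{i,>t}|W_t).
\end{align*}
The pair $(\Pi_i,X_i)$ determines the answers, and $O_t$ is a function of $W_t$. By Fano's inequality and Lemma \ref{lem_info}, the expected total number of bits is therefore at least $\sum_{i,t}(J_{it}-o(1))$, where
\begin{multline*}
J_{it}=H(O_t|X_{it})+I(W_t;V_{it}|X_{it},O_t)\\
+I(X_{it};V_{it}|W_t).
\end{multline*}
For an inactive node, $J_{it}\ge1$. Fix $t$. We will show that the average of $J_{it}$ over active nodes is at least $1+\epsilon/8-o(1)$.

\textbf{The zero-error constraint.} Let $\mathbb P_z$ be the distribution obtained by forcing column $t$ to equal $z$, and drawing the other instances as before. Consider a value $v=(\pi,w_{<t},x_{>t})$ of $V_{it}$. For $b\in\{0,1\}$, let $q_i^b(v)$ be the probability that the row $(X_{i,<t},b,x_{>t})$ is consistent with $\pi$, when $X_{i,<t}$ is drawn given $w_{<t}$.

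By the rectangle property, the event $\Pi_i=\pi$ is the intersection of this consistency condition on row $i$ with a condition on the other rows. Given $(W_{<t},X_{i,>t})$, those rows are independent of $X_{i,<t}$. Consequently
\begin{equation}\label{eq_factor}
\mathbb P_z(V_{it}=v)=q_i^{z_i}(v)\,p_i(v,z_{-i})
\end{equation}
for a function $p_i$ which does not involve $z_i$. Put $\Lambda_i=q_i^1/q_i^0$, with $\Lambda_i=\infty$ when $q_i^0=0$.

For distinct active nodes $i,j$, under $\mathbb P_{e_i+e_j}$ at least one of $\Lambda_i(V_{it})$ and $\Lambda_j(V_{jt})$ is infinite. Otherwise each of the two nodes would have a consistent row with a zero in position $t$. Substituting both rows would make column $t$ zero without changing the transcript, and a third node would give a wrong answer.

Let $\mu_i^b$ be the law of $V_{it}$ under $\mathbb P_{e_j+be_i}$, averaged over active $j\ne i$. Put $\beta_i=\mu_i^1(\Lambda_i<\infty)$. Summing over pairs of nodes, we obtain
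\begin{equation}\label{eq_beta}
\frac1N\sum_{i\text{ active}}\beta_i\le\frac12 .
\end{equation}

\textbf{The cost at an active node.} Fix an active $i$, and omit it from the notation for laws and for $\Lambda$. Let $\nu^b$ be the law of $V_{it}$ given $W_t=*$ and $X_{it}=b$. Let $\Delta$ be the total variation distance between $\mu^0$ and $\nu^0$. We bound the three terms of $J_{it}$ in order.

First, $O_t=0$ forces $X_{it}=0$, and $h(u)\ge2u$ for $u\le1/2$. Thus
\[
H(O_t|X_{it})\ge1-2\Pr(X_{it}=1)=1-\epsilon/2-o(1).
\]

Second, the event $\{X_{it}=0,O_t=1\}$ splits according to whether $W_t=*$. The two parts have probabilities $p=(N-1)/(4N)$ and $p'=(1-\epsilon)/4$, and on them $V_{it}$ has laws $\mu^0$ and $\nu^0$ respectively. For $N\ge5$, Pinsker's inequality gives
\[
I(W_t;V_{it}|X_{it},O_t)\ge\frac{2pp'}{p+p'}\Delta^2\ge\frac{\Delta^2}5 .
\]

Third, (\ref{eq_factor}) shows that $\mu^1=\Lambda\mu^0$ and $\nu^1=\Lambda\nu^0$ wherever $\Lambda$ is finite, and that $\nu^0$ vanishes elsewhere. Hence $\nu^0(\Lambda>K)\le1/K$, and
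\[
\nu^1(\Lambda\le K)=\sum_{v:\Lambda(v)\le K}\Lambda(v)\nu^0(v)\le\beta_i+K\Delta .
\]
The mixture $\nu=(1-\epsilon)\nu^0+\epsilon\nu^1$ gives the event $\{\Lambda>K\}$ probability at most $2/K=2^{-8}$. Applying the data processing inequality to this event,
\begin{align*}
I(X_{it};V_{it}|W_t)&\ge\tfrac\epsilon4D(\nu^1\|\nu)\\
&\ge\tfrac\epsilon4\big[8(1-\beta_i-K\Delta)-1\big].
\end{align*}

Add the three bounds and use $\Delta^2/5-2\epsilon K\Delta\ge-5\epsilon^2K^2=-\epsilon/8$. This gives
\[
J_{it}\ge1-\tfrac78\epsilon+2\epsilon(1-\beta_i)-o(1).
\]
By (\ref{eq_beta}), the average over active nodes is at least $1+\epsilon/8-o(1)$. Since $N\ge n/2$, we conclude that
\[
\binom n2R^*\ge n\big(1+\epsilon/16-o(1)\big).
\]
The theorem follows because $\epsilon/8=1/(320\cdot2^{18})>10^{-8}$. $\Box$

\section{Concluding Remarks}
For fixed $m\ge2$ and $\theta\ge3$, the optimal rate on a large complete graph is asymptotically the cut-set bound, and aggregation along trees uses twice as much capacity as is needed. For Boolean measurements, and for $\theta=1$, the cut-set bound is not asymptotically tight. When $m$ and $\theta$ both grow, the optimum is given to first order by the larger of the cut-set bound and a count of the inputs lying on the threshold.

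Two questions about fixed parameters remain unresolved here. For $\theta=2$ and $m\ge2$, we have only placed $(n-1)R^*$ between $\log5$ and $\log6+o(1)$. For $m=1$ or $\theta=1$, we have placed it between $2+10^{-8}$ and $\log6+o(1)$, without finding its limit. It would also be useful to know which sparser graphs admit a reduction like Lemma \ref{lem_hub}.

\end{document}
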